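# Retained but nearly invisible: how JEPA world models weight the causes of predictable variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint-embedding predictive architecture (JEPA) that trains its own target discards independent state factors whose innovation exceeds a threshold. We ask what happens to a factor above the threshold that is needed to predict one below it. In the linear-Gaussian model with arbitrary coupling, the answer depends on the factor's *delay*: the number $k$ of steps it takes to affect the low-innovation variables. With weight decay $\gamma\to0$ on the predictor, the factor remains decodable, while its weight in the planning distance has exact order $\gamma^{1-2^{-k}}$. The leading constants obey a recursion of matrix geometric means. The same exponents bound the weights in terms of the error of any smooth predictor. For chains of factors trained without weight decay, they give exact power laws in training time. For arbitrary nonlinear encoders with affine predictors, we obtain corresponding bounds on the latent spectrum and rank.

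## 1 Introduction

A variable can survive predictive training and still be almost absent from the planner's cost. World models such as LeWorldModel (Maes et al., 2026) train an encoder and a latent predictor together, and then plan by Euclidean distance in the latent space. Anonymous (2027) shows that gradients through the target shrink each factor according to its innovation variance $q$. For independent linear-Gaussian factors and a covariance penalty of weight $\lambda$, a factor receives planning weight $(1-q/2\lambda)_+$. Every factor above the threshold $2\lambda$ is removed.

Independence excludes a basic conflict. A noisy force may drive a velocity, which drives a predictable position. The target gradient favours removing the noisy variables, whereas the context gradient favours keeping them as inputs. Anonymous (2027, Appendix C.4) mentions this conflict for contact variables. That study also reports two observations outside its linear theory: an object can be decodable with almost no effect on latent distance, and physical variables are not lost in order of innovation.

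We ask how much planning weight an unpredictable cause of a predictable variable receives. The encoder can store such a cause at small amplitude and leave the predictor to amplify it. The stored copy is then a prediction target itself, so its own causes are stored at a still smaller amplitude. We determine the resulting hierarchy.

The results have three parts:

- **Planning weights under arbitrary coupling** (§2). We prove a dimension-free upper bound for general predictors and matching asymptotics under weight decay. The successive weights have orders $\gamma^{1/2},\gamma^{3/4},\gamma^{7/8},\dots$
- **Rates of forgetting during training** (§3). For chains under the original objective, the weights decay as $t^{-1/2},t^{-3/4},t^{-7/8},\dots$, with explicit constants.
- **Consequences for nonlinear encoders** (§4). With $r$ predictable features, every critical point has rank at most $r\log_2\log_2(1/\gamma)+O(r)$. The leading constant is sharp.

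## 2 How coupling changes what is forgotten

**Setting.** Let $x_{t+1}=Ax_t+Ba_t+w_t$ be a stationary centred Gaussian process in $\mathbb R^n$ with $\operatorname{Cov}x_t=I$ and $\operatorname{Cov}w_t=Q$. Actions and noise are independent of each other, across time and of $x_{\le t}$. Stationarity gives $AA^\top+Q\preceq I$. We do not assume that $A$ and $Q$ share an eigenbasis.

The encoder is $z=Wx$ with $W\in\mathbb R^{n\times n}$, and $M=W^\top W$. A state error $u$ costs the planner $\|Wu\|^2=u^\top Mu$. For a unit vector $u$, we call this its *weight*.

Unless stated otherwise, the predictor is $Pz+Ra$, with the unpenalised action map held at its optimum $R=WB$. Prediction error, covariance penalty and predictor weight decay sum to

$$
\mathcal L_\gamma(W,P)=\|WA-PW\|_F^2+f(M)+\gamma\|P\|_F^2,\qquad f(M)=\operatorname{tr}(QM)+\lambda\|M-I\|_F^2. \tag{1}
$$

Up to a constant factor, $\mathcal L_0$ is the objective of Anonymous (2027, Proposition 5). Unmarked matrix norms are operator norms. Appendix A contains all proofs.

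**Predictable directions and delay.** Put $C=Q-2\lambda I$. In this section $C$ is invertible and has eigenvalues of both signs. Let $g$ be its smallest positive eigenvalue. Let $\Pi$ project onto its negative eigenspace, which we call the *predictable subspace*. Define $U_0=\mathbb R^n$ and

$$
U_k=\{u:\Pi A^ju=0\text{ for }0\le j<k\},\qquad U_\infty=\bigcap_kU_k=U_n.
$$

A direction has *delay* $k$ if it lies in $U_k\setminus U_{k+1}$. Displacing the state in that direction first changes the predictable variables $k$ steps later. Note that $AU_k\subseteq U_{k-1}$. The space $U_\infty$ is the unobservable subspace of $(A,\Pi)$ (Kalman, 1963).

**Proposition 1** (The threshold solution is only a limit). *Let $M_\star=(I-Q/2\lambda)_+$. For every $A$, $\inf\mathcal L_0=f(M_\star)$, and every minimising sequence has $M\to M_\star$. The infimum is attained if and only if $AU_1\subseteq U_1$. Otherwise $\|P\|\to\infty$ along every minimising sequence.*

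With independent factors, all delays are $0$ or $\infty$, and the infimum is attained. With coupling, $M_\star$ does not reveal what an accurate model retains. We need the rates at which the weights vanish.

**General predictors.** Let $\mathcal P$ be any $C^1$ function of a finite history of latents and actions, with polynomially growing values and derivatives. Its error relative to the conditional mean is

$$
\delta=W(Ax_t+Ba_t)-\mathcal P(Wx_t,\dots,Wx_{t-h},a_t,\dots,a_{t-h}).
$$

The objective is then $\mathcal L=\mathbb E\|\delta\|^2+f(M)$. Write $\partial_s\delta$ for the Jacobian of this expression in $x_{t-s}$, and set

$$
\varepsilon=\max\Big\{\|\delta\|_{L^4},\ \sum_{s=0}^h\|\partial_s\delta\|_{L^2},\ \tfrac12\|\nabla_W\mathcal L\|\Big\}.
$$

**Proposition 2** (Accurate prediction forces small weights). *If $\varepsilon\le\lambda$, then for $1\le k\le\infty$ every unit vector $u\in U_k$ satisfies*

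$$
\|Wu\|\le2\,(\varepsilon/g)^{1-2^{-k}}+23\,\varepsilon/g^{3/2}. \tag{2}
$$

The bound does not depend on the dimension, or on how the predictor was trained or regularised. It applies at any iterate where the predictor is accurate and the encoder gradient is small.

**Exact weights.** Set $X_0=M_\star$. For $k\ge1$, define symmetric operators $\Gamma_k$ and $H_k$ on $U_k$ by

$$
u^\top\Gamma_ku=u^\top C^{-1}u,\qquad u^\top H_ku=(Au)^\top X_{k-1}(Au).
$$

The operator $\Gamma_k$ is positive definite. Let $X_k$ be the matrix geometric mean (Bhatia, 2007)

$$
X_k=\Gamma_k^{1/2}\big(\Gamma_k^{-1/2}H_k\Gamma_k^{-1/2}\big)^{1/2}\Gamma_k^{1/2}. \tag{3}
$$

**Proposition 3** (Planning weights under weight decay). *Let $(W_\gamma,P_\gamma)$ be local minimisers of $\mathcal L_\gamma$ with $M_\gamma\to M_\star$ as $\gamma\to0$. Every family of global minimisers qualifies. For every finite $k$ and $u\in U_k$,*

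$$
\frac{\|W_\gamma u\|^2}{\gamma^{\,1-2^{-k}}}\longrightarrow u^\top X_ku,\qquad\text{and}\qquad\ker X_k=U_{k+1}. \tag{4}
$$

*Thus the limit is positive exactly when $u$ has delay $k$. Directions in $U_\infty$ have weight $O(\gamma)$.*

These minimisers have $\varepsilon=O(\gamma^{1/2})$. The exponent in (2) is therefore optimal for every system and every direction of finite positive delay.

**Corollary 1** (Spectrum and decodability). *For each $k$, the latent covariance has $\dim U_k-\dim U_{k+1}$ eigenvalues asymptotic to $\gamma^{1-2^{-k}}$ times the positive eigenvalues of $X_k$. Its other eigenvalues are $O(\gamma)$. Every variable $b^\top x$ with $0\ne b\perp U_\infty$ has population linear-probe $R^2\to1$. If $U_\infty=\{0\}$, then $W_\gamma$ is invertible for all small $\gamma$.*

For fixed $Q$, the condition $U_\infty=\{0\}$ holds for all $A$ outside a proper algebraic set. A generic system therefore loses no information at small weight decay, although all directions above the threshold have vanishing weight.

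**A chain of causes.** Let $Q=\operatorname{diag}(q_0,\dots,q_m)$, with $q_0<2\lambda<q_k$ for $k\ge1$. Let $A$ have a common diagonal entry $\rho$, entries $A_{k-1,k}=\alpha_k>0$, and zeros elsewhere. Factor $k$ has delay $k$, and (4) gives its weight $v_k$:

$$
v_0\to1-\frac{q_0}{2\lambda},\qquad v_k\sim\alpha_k\sqrt{\frac{\gamma\,v_{k-1}}{q_k-2\lambda}}. \tag{5}
$$

Above the threshold, innovation affects only the constant. A noisier factor with a shorter delay receives asymptotically more weight than a quieter factor with a longer delay.

## 3 Forgetting during training

The hierarchy also arises without weight decay. Train the chain by simultaneous gradient flow, $(\dot W,\dot P)=-\frac12\nabla\mathcal L_0$. Initially, let $W$ be positive and diagonal. Let $P$ have diagonal $\rho$, a non-negative superdiagonal, and zeros elsewhere. This includes the exact world model $W=I$, $P=A$.

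**Proposition 4** (Power laws in training time). *Either $W(t)\to0$, or $W(t)$ is invertible at all times and*

$$
v_0(t)\to1-\frac{q_0}{2\lambda},\qquad v_k(t)\sim\alpha_k\sqrt{\frac{v_{k-1}(t)}{2^{k+1}(q_k-2\lambda)\,t}}\ \asymp\ t^{-(1-2^{-k})}. \tag{6}
$$

*The second alternative holds whenever the loss falls below that of $W=0$. It holds from every stated initialisation if $q_0+\alpha_1^2<2\lambda$.*

An isolated factor above the threshold decays exponentially. A cause of a predictable factor decays more slowly than $1/t$, whatever its innovation. Comparing (5) and (6), training for time $t$ acts on delay $k$ as weight decay $1/(2^{k+1}t)$ does.

## 4 Nonlinear encoders: spectrum and rank

Now let $(o_t,a_t)$ be any stationary process, with $a_t$ square-integrable and independent of $o_t$. Let $z=W\phi(o)$, where $\phi$ is any square-integrable feature map, such as a deep backbone. The latent dimension is arbitrary. The predictor is affine, and only its matrix $P$ acting on $z$ is penalised.

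Centre and whiten $\phi(o_t)$ to obtain $x_t$. Define $A$, $B$ and the residual covariance $Q$ by regressing $x_{t+1}$ on $(x_t,a_t)$. Then $AA^\top+Q\preceq I$, and the objective is (1) up to an additive constant.

Fix $\eta\in(0,1]$, and let $r$ count the eigenvalues of $Q$ below $2\lambda+\eta$. Regression cannot outperform the conditional mean. Hence $r$ is at most the largest dimension of a space of centred functions of $o$ whose innovation fractions are all below $2\lambda+\eta$. That number does not depend on the encoder.

**Proposition 5** (Spectrum and rank at critical points). *Let $0<\gamma\le\min\{1,2\lambda\}$. At any point that is critical in $W$ and the predictor, let $\mu_1\ge\dots\ge\mu_d>0$ be the nonzero eigenvalues of $\operatorname{Cov}z$.*

*(a) Whenever $i+r\le d$, we have $\mu_{i+r}+\gamma\le\sqrt{\gamma\mu_i/\eta}$.*

*(b) The rank satisfies $d\le r\big(\log_2\log_2(2/\gamma)+112\,\eta^{-3}\big)$.*

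*(c) Take $\lambda=1/8$ and $\eta=1/4$. For every $r\ge1$ and all sufficiently small $\gamma$, there is a linear-Gaussian system in which every global minimiser of (1) has $d\ge r\big(\log_2\log_2(2/\gamma)-3\big)$.*

Corollary 1 fixes the system and lets $\gamma$ vanish. Proposition 5 fixes $\gamma$ and limits the rank, however large the backbone and latent space are.

## 5 Related work

The closest result is the independent-factor threshold of Anonymous (2027), whose model and planning weights we use. Kang et al. (2026) allow coupled linear dynamics and identify the selected metric as the noise vanishes, when no weight tends to zero. The reduction for invertible encoders used in Proposition 1 also appears there. Ren et al. (2026) analyse shrinkage under a variance floor and competition for limited latent dimensions. Toso et al. (2026) construct minimisers that discard unstable modes, which in their construction do not drive the retained ones. Our results concern the modes that do.

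Hu et al. (2026) construct a representation that is decodable but has little effect on distance. Proposition 3 shows that the training objective selects such representations and computes their weights. Other accounts of feature selection include Tang et al. (2023), Littwin et al. (2024) and the set-level characterisation of Levy et al. (2026). We know of no earlier derivation of (2), (4), (6) or Proposition 5.

Two techniques have established precedents. Iterated square roots produce dyadic exponents in error bounds for semidefinite programs (Sturm, 2000; Sremac et al., 2019), and Lemma 1 iterates an inequality of that type. Identity (13) modifies the balance laws for layered networks (Arora et al., 2018; Du et al., 2018). The comparison between training time and inverse ridge strength is familiar from least squares (Ali et al., 2019).

## 6 Discussion and limitations

In the coupled linear model, innovation decides which variables keep a non-vanishing planning weight. Delay decides the scale of the others. A probe can therefore recover a variable perfectly while better prediction keeps reducing its influence on planning.

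All results concern population objectives. The directional results assume a linear encoder of full width, and Proposition 5 assumes an affine predictor. The training-time law is proved only for chains with aligned initialisation; the general case remains open. The additive constant in Proposition 5(b) is large, so part (a) is the informative statement at practical weight decay.

Appendix A extends Propositions 2 and 3 to other rotation-invariant regularisers under a threshold hypothesis, which we have not verified for SIGReg (Balestriero & LeCun, 2025). We ran no experiments and do not claim that this mechanism caused the neural observations recalled in §1.

## A Proofs

Throughout, write

$$
K=\nabla f(M)=C+2\lambda M,\qquad E=WA-PW,\qquad\Pi^\perp=I-\Pi,\qquad S=\Pi^\perp M\Pi^\perp.
$$

We have $\|A\|\le1$. Under the assumptions of §2, also $2\lambda<1$ and $g\le1$.

**Proposition 1.** Let $C_+$ be the positive part of $C$. Since $\nabla f(M_\star)=C_+$ and $C_+M_\star=0$,

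$$
f(M)-f(M_\star)=\lambda\|M-M_\star\|_F^2+\operatorname{tr}(C_+M). \tag{7}
$$

Both terms are non-negative. For invertible $W$, the choice $P=WAW^{-1}$ gives $E=0$. Such encoders are dense, which proves the first two claims.

Attainment requires $W^\top W=M_\star$ and $WA=PW$. Then $\ker W=U_1$, so a suitable $P$ exists exactly when $AU_1\subseteq U_1$. If $P$ were bounded along a subsequence of a minimising sequence, a limit point would attain the infimum. □

**Lemma 1.** *Suppose that $0\le\varepsilon\le\lambda$ and that every unit vector $u$ satisfies*

$$
\|KMu\|\le\varepsilon\big(2\|Wu\|+\|WAu\|\big)+2\varepsilon^2. \tag{8}
$$

*Then (2) holds, $\|\Pi M\Pi^\perp\|\le16\varepsilon/g$, and every unit $u\in U_1$ satisfies*

$$
\|Su\|\le(2\varepsilon/g)\|WAu\|+520\,\varepsilon^2/g^3. \tag{9}
$$

*Proof.* For a top eigenvector of $M$ with eigenvalue $\mu$, (8) gives $2\lambda\mu(\mu-1)\le\lambda(3\sqrt\mu+2)$. Hence $\|W\|\le2$, and then $\|KM\|\le8\varepsilon$.

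It follows that $CM-MC=KM-MK$ has norm at most $16\varepsilon$. Let $\sigma=\|\Pi^\perp M\Pi\|$, with unit singular vectors $y\in U_1$ and $y'\in\operatorname{range}\Pi$. Then

$$
y^\top(CM-MC)y'=\sigma\,(y^\top Cy-y'^\top Cy')\ge g\sigma,
$$

so $\sigma\le16\varepsilon/g$.

For a unit vector $u\in U_1$,

$$
\Pi^\perp KMu=(C+2\lambda S)Su+2\lambda\,\Pi^\perp M\Pi Mu. \tag{10}
$$

Since $C+2\lambda S\succeq gI$ on $U_1$, we obtain

$$
g\|Su\|\le\varepsilon\|WAu\|+2\varepsilon\|Wu\|+2\varepsilon^2+256\,\varepsilon^2/g^2.
$$

Also $\|Wu\|^2=u^\top Su\le\|Su\|$, so $2\varepsilon\|Wu\|\le\frac g2\|Su\|+2\varepsilon^2/g$. This proves (9).

Put $\tau=\varepsilon/g$, $\beta=23\varepsilon/g^{3/2}$ and $\omega_k=\|W|_{U_k}\|$. Then $\omega_0\le2$, and (9) gives $\omega_k^2\le2\tau\omega_{k-1}+\beta^2$. If $\tau>1$, (2) is immediate. Otherwise set $\bar\omega_k=2\tau^{1-2^{-k}}$, so that $\bar\omega_k^2=2\tau\bar\omega_{k-1}$ and $\bar\omega_k\ge2\tau$. Then

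$$
(\bar\omega_k+\beta)^2\ge2\tau(\bar\omega_{k-1}+\beta)+\beta^2.
$$

Induction gives $\omega_k\le\bar\omega_k+\beta$. Letting $k\to\infty$ covers $U_\infty$. □

**Proposition 2.** Let $J_s$ be the Jacobian of $\mathcal P$ in $z_{t-s}$, and let $\bar x=Ax_t+Ba_t$. The growth assumption permits differentiation under the expectation:

$$
\tfrac12\nabla_W\mathcal L=WK+\mathbb E[\delta\bar x^\top]-\sum_s\mathbb E[J_s^\top\delta\,x_{t-s}^\top].
$$

The chain rule gives $J_sW=\mathbf 1_{s=0}WA-\partial_s\delta$. For unit vectors $u,y$, multiplying by $(Wu)^\top$ and $y$ therefore eliminates the possibly large matrices $J_s$:

$$
\begin{aligned}
u^\top MKy={}&\tfrac12(Wu)^\top(\nabla_W\mathcal L)y-\mathbb E[(Wu)^\top\delta\;\bar x^\top y]\\
&+\mathbb E[(WAu)^\top\delta\;x_t^\top y]-\sum_s\mathbb E[(\partial_s\delta\,u)^\top\delta\;x_{t-s}^\top y].
\end{aligned}
$$

The first three terms are bounded by $\varepsilon\|Wu\|$, $\varepsilon\|Wu\|$ and $\varepsilon\|WAu\|$, using $\operatorname{Cov}\bar x\preceq I$. Hölder's inequality with exponents $(2,4,4)$ bounds the sum by $3^{1/4}\varepsilon^2$. Thus (8) holds, and Lemma 1 applies. □

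**Lemma 2.** *For $\gamma>0$ put*

$$
N=M+\gamma I,\qquad Z=\gamma^{1/2}WAN^{-1},\qquad Y=\gamma AN^{-1}A^\top,\qquad G=K+Y-Z^\top Z.
$$

*At a critical point of (1), with $W$ of any shape,*

$$
E=\gamma^{1/2}Z,\qquad GM=0,\qquad\|M\|\le1+\gamma/2\lambda,\qquad K+Y\preceq(1+\gamma)I.
$$

*At a local minimiser with $W$ square, also $\|Z\|^2\le1+\gamma$.*

*Proof.* Criticality in $P$ gives $\gamma P=EW^\top$. Multiplying by $W$ gives $\gamma(WA-E)=EM$, so $E=\gamma WAN^{-1}$. Criticality in $W$ gives

$$
0=WK+EA^\top-P^\top E=WG. \tag{11}
$$

For a top unit eigenvector $u$ of $M$ with eigenvalue $\mu>1$, the equation $u^\top Gu=0$ implies $2\lambda(\mu-1)\le\|Zu\|^2\le\gamma/\mu\le\gamma$. This bounds $\|M\|$. Consequently $K+Y\preceq Q+\gamma I+AA^\top\preceq(1+\gamma)I$.

The optimal $P$ is unique and continuous in $W$. Eliminating it leaves

$$
F(M)=f(M)+\gamma\operatorname{tr}(A^\top MAN^{-1}),\qquad\nabla F=G.
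$$

A local minimiser of (1) therefore locally minimises $F(W^\top W)$. If $W$ is square and $0\ne u\in\ker W$, choose a unit vector $b\perp\operatorname{range}W$. The encoder $W+sbu^\top$ has Gram matrix $M+s^2uu^\top$, so $u^\top Gu\ge0$. Together with $GM=0$, this gives $G\succeq0$. Hence $Z^\top Z\preceq K+Y$. □

**Proposition 3.** Global minimisers exist by coercivity. Comparing with any fixed pair $(W,P)$ shows that $\limsup_{\gamma\to0}\min\mathcal L_\gamma\le f(M_\star)$. Thus (7) gives $M_\gamma\to M_\star$.

Now consider any stated family and omit the subscript $\gamma$. Write $s_k=\gamma^{1-2^{-k}}$. Then $s_k^2=\gamma s_{k-1}$, $s_{k+1}=o(s_k)$ and $\gamma=o(s_k)$.

*Step 1: orders of magnitude.* Equation (11) gives

$$
KMu=E^\top(WAu-Eu)-AE^\top Wu.
$$

So (8) holds with $\varepsilon=\|E\|$, which is $O(\gamma^{1/2})$ by Lemma 2. Lemma 1 gives the claim on $U_\infty$. For fixed $u\in U_k$ with $k\ge1$, it also gives

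$$
\|Wu\|=O(s_k^{1/2}),\qquad\|Su\|=O(s_k),\qquad\|\Pi Mu\|=O(\gamma^{1/2}).
$$

*Step 2: a bilinear identity.* By definition, $ZM=\gamma^{1/2}WA-\gamma Z$. Hence

$$
Z\Pi M\Pi=ZM\Pi-Z\Pi^\perp M\Pi=O(\gamma^{1/2}).
$$

The matrix $\Pi M\Pi$ tends to $M_\star$, which is invertible on the predictable subspace. Therefore $\|Z\Pi\|=O(\gamma^{1/2})$, and for $u\in U_k$,

$$
ZSu=ZMu+O(\gamma)=\gamma^{1/2}WAu+O(\gamma).
$$

Next, $GM=0$ gives $KMu=Z^\top ZMu-YMu$. Here $YMu=\gamma^{1/2}AZ^\top Wu=O(s_{k+1})$. Using (10) and $\|S\|\to0$, we obtain

$$
CSu=\Pi^\perp Z^\top ZSu+o(s_k).
$$

Pair this with $Sy$, for $y\in U_j$ and $1\le j\le k$:

$$
(Sy)^\top C(Su)=\gamma\,(Ay)^\top M(Au)+o(s_js_k). \tag{12}
$$

If $j<k$, the first term on the right is also $o(s_js_k)$. For $j\ge2$, both $Ay$ and $Au$ lie in $U_1$, so the term is $O(\gamma s_{k-1})=O(s_k^2)$. For $j=1$, we have $\|MAu\|=O(\gamma^{1/2})$, so it is $O(\gamma s_1)$.

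*Step 3: identifying the limits.* Any sequence $\gamma\to0$ has a subsequence along which each $s_k^{-1}S|_{U_k}$ converges to a map $T_k:U_k\to U_1$. Let $\widetilde X_k$ be $T_k$ followed by orthogonal projection onto $U_k$. It is positive semidefinite and represents the limiting quadratic form in (4). Put $\widetilde X_0=M_\star$. For $y\in U_j$ and $u\in U_k$, (12) becomes

$$
(T_jy)^\top C(T_ku)=
\begin{cases}
(Ay)^\top\widetilde X_{k-1}(Au),&j=k,\\
0,&1\le j<k.
\end{cases}
$$

We show by induction that $\widetilde X_k=X_k$ and $\ker X_k=U_{k+1}$. Both hold for $k=0$.

For $u\in U_k$, put $y=CT_ku\in U_1$. If $y\in U_j$ for some $1\le j<k$, the second case gives $y^\top X_jy=0$, so $y\in U_{j+1}$. Repeating this shows that $y\in U_k$. Thus $J=CT_k$ maps $U_k$ into itself, and $\widetilde X_k=\Gamma_kJ$. The first case now reads

$$
H_k=J^\top\Gamma_kJ=\widetilde X_k\Gamma_k^{-1}\widetilde X_k.
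$$

Conjugating by $\Gamma_k^{-1/2}$ and taking the positive semidefinite square root gives (3). Moreover,

$$
\ker X_k=\ker H_k=\{u\in U_k:Au\in U_k\}=U_{k+1}.
$$

The limit does not depend on the subsequence, which proves (4). □

**Scope.** Replace the covariance penalty by a $C^1$ orthogonally invariant function $\mathcal R(M)$. Population SIGReg for Gaussian latents, averaged over projections, has this form. Suppose that $M_\star\succeq0$ has as its range the spectral subspace of $Q$ below some $\theta\notin\operatorname{spec}Q$. Suppose also that $\nabla\mathcal R(M_\star)=-\theta I$ on $\ker M_\star$. Set $C=Q-\theta I$ and $K=Q+\nabla\mathcal R(M)$.

Since $\nabla\mathcal R(M)$ commutes with $M$, the commutator argument in Lemma 1 still gives $\Pi^\perp M\Pi=O(\varepsilon)$ near $M_\star$. The two diagonal blocks of $M$ have separated spectra there, so the same commutation gives $\Pi^\perp K\Pi=O(\varepsilon)$. Equation (10) becomes $\Pi^\perp KMu=(C+o(1))Su+O(\varepsilon^2)$ as $M\to M_\star$. Finally, $G\succeq0$ still bounds $Z$. Hence (2) holds near $M_\star$ with system-dependent constants, and (4) holds for local minimisers converging to $M_\star$.

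**Corollary 1.** Let $V_k=U_k\cap U_{k+1}^\perp$, so that $U_\infty^\perp=\bigoplus_kV_k$. For $y\in V_j$ and $u\in V_k$ with $j<k$, Step 1 bounds $y^\top Mu$ by $O(s_k)$ if $j\ge1$, and by $O(\gamma^{1/2})$ if $j=0$. Both bounds are $o(\sqrt{s_js_k})$. Consequently, as quadratic forms on $U_\infty^\perp$,

$$
M\succeq(1-o(1))\bigoplus_ks_kX_k|_{V_k}.
$$

The min–max principle gives the lower bounds on the eigenvalues. Applied to $U_k$ and $U_\infty$, it gives the upper bounds.

Let $m$ be the largest finite delay. Split a unit vector in $\ker W$ as $u'+u''$, with $u'\perp U_\infty$ and $u''\in U_\infty$. For some constant $c>0$,

$$
c\,s_m\|u'\|^2\le\|Wu'\|^2=\|Wu''\|^2=O(\gamma).
$$

For a unit vector $b\perp U_\infty$, $1-R^2$ is the squared norm of its projection onto $\ker W$. It is therefore $O(\gamma^{2^{-m}})$. If $U_\infty=\{0\}$, the lower bound on $M$ gives invertibility. □

**Proposition 4.** The flow exists for all time, because the integral of its squared speed is bounded by the initial loss. The terms in $\rho$ cancel, and the initial matrix pattern is preserved. Write

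$$
W=\operatorname{diag}(w_k),\qquad p_k=P_{k-1,k},\qquad c_k=q_k-2\lambda,\qquad\kappa_k=c_k+2\lambda w_k^2.
$$

Put $e_k=\alpha_kw_{k-1}-p_kw_k$ for $1\le k\le m$, and set $e_k=p_k=\alpha_k=0$ outside this range. Then

$$
\dot w_k=p_ke_k-\alpha_{k+1}e_{k+1}-\kappa_kw_k,\qquad\dot p_k=e_kw_k.
$$

These equations keep $w_k>0$, and give $p_k>0$ for $t>0$ and $1\le k\le m$. Since the loss decreases, $w_k$ and $e_k$ are bounded and $\dot w_k\in L^2(0,\infty)$. Direct differentiation gives

$$
\frac d{dt}\big(p_k^2-p_{k+1}^2-w_k^2\big)=2e_{k+1}^2+2\kappa_kw_k^2. \tag{13}
$$

*Step 1: the alternatives.* Let $\ell=\mathcal L_0-n\lambda$, the loss relative to $W=0$. Then

$$
\tfrac12\tfrac d{dt}\|W\|_F^2=-\ell-\lambda\|M\|_F^2.
$$

If $\ell\ge0$ at all times, then $W\to0$. Otherwise, monotonicity of $\ell$ and the inequality $\ell\ge c_0w_0^2$ bound $w_0$ away from zero. Also $\dot w_0\ge-(c_0+\alpha_1^2+2\lambda w_0^2)w_0$, which excludes collapse when $c_0+\alpha_1^2<0$. Assume from now on that $w_0$ is bounded below.

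*Step 2: every $p_k$ diverges.* For $k\ge1$ put $\Theta_k=p_k^2-\sum_{j\ge k}w_j^2$. By (13),

$$
\dot\Theta_k=2\sum_{j\ge k}\big(e_{j+1}^2+\kappa_jw_j^2\big)\ge0. \tag{14}
$$

So $p_k$ is either bounded or tends to infinity.

Assume that $w_{k-1}\notin L^2$, as holds for $k=1$. If $p_k$ were bounded, (14) would give $w_k,e_{k+1}\in L^2$. Since $\dot p_k\ge-w_k^2p_k$, the function $p_k$ would be bounded away from zero for $t\ge1$. The equation for $\dot w_k$ would then give $e_k\in L^2$, and hence $\alpha_kw_{k-1}=e_k+p_kw_k\in L^2$. This contradiction shows that $p_k\to\infty$.

To continue the induction, suppose that $w_k\in L^2$. The inequality

$$
\tfrac d{dt}p_{k+1}^2=2e_{k+1}(\alpha_{k+1}w_k-e_{k+1})\le\alpha_{k+1}^2w_k^2-e_{k+1}^2
$$

shows that $p_{k+1}$ is bounded and $e_{k+1}\in L^2$. Then (13) bounds $p_k$, a contradiction. Thus $w_k\notin L^2$.

*Step 3: the predictor tracks the encoder.* Put $y_k=w_k\prod_{j=1}^k(p_j/\alpha_j)$. Then

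$$
\dot y_k=p_k^2(y_{k-1}-y_k)+\alpha_{k+1}^2(y_{k+1}-y_k)+\Big(\sum_{j=1}^k\frac{\dot p_j}{p_j}-\kappa_k\Big)y_k.
$$

The last coefficient is bounded for large $t$. If $\max_k2^{-k}y_k$ is attained at some $k\ge1$, then $\dot y_k\le(-p_k^2/2+O(1))y_k$, which is negative for large $t$. Since $y_0=w_0$ is bounded, all $y_k$ are bounded.

It follows that $\xi_k=y_k-y_0$ satisfies $\dot\xi_k=-p_k^2(\xi_k-\xi_{k-1}+o(1))$. Induction from $\xi_0=0$ gives $\xi_k\to0$. Since $y_0$ is bounded below,

$$
p_kw_k\sim\alpha_kw_{k-1},\qquad e_k=o(w_{k-1}),\qquad w_k=o(w_{k-1}).
$$

In particular $\dot w_0=-\kappa_0w_0+o(1)$, so $v_0=w_0^2\to-c_0/2\lambda$.

*Step 4: rates.* By Step 3 and (14), $\dot\Theta_k\sim2c_kv_k$ and $v_k\sim\alpha_k^2v_{k-1}/\Theta_k$. Hence $\frac d{dt}\Theta_k^2\sim4c_k\alpha_k^2v_{k-1}$. By induction, $v_{k-1}$ is asymptotic to a positive multiple of $t^{-1+2^{1-k}}$. Integration gives

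$$
\Theta_k^2\sim2^{k+1}c_k\alpha_k^2\,t\,v_{k-1},
$$

and (6) follows. □

**Proposition 5.** Work on $\operatorname{range}M$ in an eigenbasis. Let $\bar A$ and $\bar C$ be the compressions of $A$ and $C$ to this space. Put

$$
\Sigma=\operatorname{diag}(\sigma_i)=\operatorname{diag}(\mu_i/\gamma),\qquad\bar Z=\Sigma^{1/2}\bar A(I+\Sigma)^{-1},\qquad\bar Y=\bar A(I+\Sigma)^{-1}\bar A^\top.
$$

The compression of $Z^\top Z$ is $\bar Z^\top\bar Z$, and that of $Y$ dominates $\bar Y$. Lemma 2 gives $\sigma_1\le2/\gamma$ and

$$
\bar C+\bar Y\preceq\bar Z^\top\bar Z\preceq2I. \tag{15}
$$

There is a subspace $\mathcal V$ of codimension at most $r$ on which $y^\top\bar Cy\ge\eta\|y\|^2$.

(a) By counting dimensions, some unit $y\in\mathcal V$ is supported on the first $i+r$ coordinates and makes the first $i-1$ coordinates of $\bar A(I+\Sigma)^{-1}y$ vanish. Then

$$
\eta\le\|\bar Zy\|^2\le\frac{\sigma_i}{(1+\sigma_{i+r})^2}.
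$$

(b) Part (a) gives $\eta\sigma_{i+r}\le(\eta\sigma_i)^{1/2}$. Put $\tau=\eta/6$, and call an index *large* if $\sigma_i>\tau^{-2}$. Iteration shows that at most $r\lceil\log_2\log_2(2/\gamma)\rceil$ indices are large.

It remains to bound the number $d_s$ of other, *small*, indices. Let $\Pi_l$ and $\Pi_s$ be the two coordinate projections. The definition of $\bar Z$ and the identity $\bar Y=\Sigma^{-1/2}\bar Z\bar A^\top$ give

$$
\|\Pi_s\bar Z\Pi_l\|\le\tau,\qquad\|\Pi_l\bar Y\|\le\sqrt2\,\tau.
$$

On the small coordinates define $H=\Pi_s(\bar Z^\top\Pi_s\bar Z-\bar Y)\Pi_s$, so that $H\succeq-I$. For $y\in\mathcal V$ with $\Pi_l\bar Zy=0$, these two bounds and (15) give

$$
(\Pi_sy)^\top H(\Pi_sy)\ge(\eta-2\sqrt2\,\tau-\tau^2)\|y\|^2\ge\tfrac\eta2\|y\|^2.
$$

Such vectors form a space of dimension at least $d_s-r$, and the inequality shows that $\Pi_s$ is injective on it. Thus $H$ has at most $r$ eigenvalues below $\eta/2$, and

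$$
\operatorname{tr}\big((I+\Sigma)H\big)\ge\tfrac\eta2d_s-\tfrac32r(1+\tau^{-2}).
$$

On the other hand, expanding in coordinates gives

$$
\operatorname{tr}\big((I+\Sigma)H\big)\le\sum_{i,j\text{ small}}\bar A_{ij}^2\,\frac{\sigma_i-(1+\sigma_i)}{1+\sigma_j}\le0.
$$

Hence $d_s\le111r/\eta^3$, which proves (b).

(c) Take at least $3+\log_2\log_2(3/\gamma)$ blocks of dimension $r$, with projections $\Pi_0,\Pi_1,\dots$ Let $\Omega$ be the cyclic shift with $\Omega^\top\Pi_k\Omega=\Pi_{k+1}$. Set $A=\Omega/\sqrt2$ and $Q=\frac12(I-\Pi_0)$, and let the actions contribute covariance $\frac12\Pi_0$. Then $M_\star=\Pi_0$.

Direct substitution gives $F(\Pi_0+\gamma^{1/2}\Pi_1)\le f(M_\star)+2r\gamma^{1/2}$. By (7), every global minimiser satisfies $\|M-\Pi_0\|\le4\sqrt r\,\gamma^{1/4}$. For small $\gamma$, the projection $\Phi_0$ onto its top $r$ eigenvectors therefore satisfies

$$
M\succeq\tfrac12\Phi_0,\qquad\|\Phi_0-\Pi_0\|\le8\sqrt r\,\gamma^{1/4}.
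$$

Lemma 2 gives $\gamma A^\top MA=NZ^\top ZN\preceq2N^2$. Since $\gamma^2A^\top A\preceq N^2$, the matrix $\widehat N=6N/\gamma$ satisfies $\widehat N^2\succeq\Omega^\top\widehat N\Omega$. The square root preserves the positive semidefinite order (Bhatia, 2007), so induction gives

$$
\widehat N\succeq b_k\Phi_k,\qquad b_k=(3/\gamma)^{2^{-k}},\qquad\Phi_k=(\Omega^\top)^k\Phi_0\Omega^k.
$$

Let $m$ be the largest index with $b_m\ge32$. Then $b_k\ge2^{m-k}b_m$ for $k\le m$. Combining the inequalities with weights $2^{k-m-1}$, whose sum is below one, yields

$$
\widehat N\succeq16\sum_{k=0}^m\Phi_k\succeq16\sum_{k=0}^m\Pi_k-128(m+1)\sqrt r\,\gamma^{1/4}I.
$$

The last term tends to zero. Thus $\widehat N=6I+6M/\gamma$ has at least $r(m+1)$ eigenvalues above $6$, and

$$
d\ge r(m+1)\ge r\big(\log_2\log_2(2/\gamma)-3\big).\qquad\square
$$
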